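# Learnable yet not simulable: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Du and Tao showed that the dynamical stabilizer entropy (DSE) of a tunable quantum circuit controls how hard its expectation value is to learn. They also showed that low-DSE circuits can be learnable while remaining hard to simulate. Here we give short proofs of their two sample-complexity bounds, their DSE-guided surrogate and their separation. At odd multiples of $\pi/4$, the normalized trigonometric monomials become parity functions, so the mode sampler is ordinary Fourier sampling with Hadamard gates. The upper bound on sample complexity follows by thresholding estimated coefficients. The lower bound follows from one application of Jensen's inequality, and the separation from evaluating a hypothesis at one random point. Every bound is recovered at full strength. In addition, the exponent of the upper bound improves by a factor of six, and the lower bound holds for exact shot noise, without a Gaussian approximation.

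## I. Introduction

A classical surrogate is trained on the output of a quantum device and afterwards predicts that output without the device [2, 3]. Because it has seen data, it can succeed on circuits that are hard to simulate from their description [4, 5]. Wang, Du and Tao [1] described this phenomenon through one quantity, the DSE. Their main result has three parts: upper and lower bounds on the number of training examples, an efficient surrogate at low DSE, and a separation of that surrogate from classical simulation.

The proofs in Ref. [1] occupy six supplementary sections and use a different set of tools for each part. This suggests a question: *how much of that machinery does the result need?*

We prove all three parts from the orthonormal expansion of the target function. Apart from textbook facts about probability and circuits, the only imported result is amplitude amplification, which Ref. [1] also uses. The table lists what is replaced.

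| Step | Ref. [1] | This paper |
|---|---|---|
| Sample upper bound | Packing nets, volume estimates, counting of supports, and a risk-minimization theorem from Ref. [6] | Estimate each coefficient and discard the small ones |
| Sample lower bound | A purified mixed state, a Varshamov–Gilbert code, Fano's inequality, and a Gaussian model of the labels | Controlled product states and Jensen's inequality |
| Mode sampler | A three-point quadrature rule, a special preparation gate, and a grid-to-frequency transformation | Modes are parities, so Hadamard gates suffice |
| Hardness | Monte Carlo estimation of a correlation | The sign of the hypothesis at one random point |

We keep the steps of Ref. [1] that were already short, and prove them again for completeness. Supplementary Information (SI) A.3 gives the origin of each ingredient.

## II. Main Result

### A. Problem setup

Consider an $N$-qubit circuit with $G$ gates,
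$$U(\boldsymbol x)=V_d\,\mathrm{RZ}(x_d)\cdots V_1\,\mathrm{RZ}(x_1)\,V_0 .$$
The blocks $V_j$ are fixed, and each tunable gate $\mathrm{RZ}(x_j)=e^{-ix_jZ/2}$ acts on one qubit. Given a state $\rho_0$ and an observable $O=\sum_lO_l$ with $\sum_l\|O_l\|_\infty\le1$, the target is
$$f(\boldsymbol x)=\operatorname{Tr}\big(\rho_0\,O(\boldsymbol x;U)\big),\qquad O(\boldsymbol x;U)=U(\boldsymbol x)^\dagger O\,U(\boldsymbol x).$$
Inputs are uniform on $[-\pi,\pi]^d$. Norms and inner products of functions refer to this distribution. The prediction error of a hypothesis $h$ is $\mathsf R(h)=\|h-f\|^2$.

A training set consists of $n$ independent pairs $(\boldsymbol x^{(i)},y^{(i)})$. Each label is an average of $m$ measurement outcomes and satisfies $|y|\le1$ and $\mathbb E[y\mid\boldsymbol x]=f(\boldsymbol x)$.

### B. Dynamical stabilizer entropy

Put $\psi_0=1$, $\psi_1=\sqrt2\cos$ and $\psi_{-1}=\sqrt2\sin$. The products $\Psi_{\boldsymbol\omega}(\boldsymbol x)=\prod_j\psi_{\omega_j}(x_j)$, indexed by the *modes* $\boldsymbol\omega\in\{0,\pm1\}^d$, are orthonormal. Conjugation by $\mathrm{RZ}(x)$ is affine in $(\cos x,\sin x)$, so
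$$f=\sum_{\boldsymbol\omega}c_{\boldsymbol\omega}\Psi_{\boldsymbol\omega},\qquad \nu:=\|f\|^2=\sum_{\boldsymbol\omega}c_{\boldsymbol\omega}^2 .\tag{1}$$
We assume $\nu>0$. The *mode distribution* is $\mathrm p(\boldsymbol\omega)=c_{\boldsymbol\omega}^2/\nu$.

The DSE $\mathcal M^{(1)}[O(\boldsymbol x;U)]$ is the largest Shannon entropy of the mode distribution when $O(\boldsymbol x;U)$ is replaced by $V^\dagger O(\boldsymbol x;U)V$ for a fixed unitary $V$. A vanishing function is assigned entropy zero. We write $\mathcal F_M$ for the class of targets with DSE at most $M$.

We use only two consequences of this definition. The entropy of $\mathrm p$ is at most the DSE. If the expansion of the operator $O(\boldsymbol x;U)$ involves at most $J$ modes, then the DSE is at most $\log J$.

**Remark.** The basic properties in Theorem 1 of Ref. [1] need no simplification. Every Rényi entropy on $3^d$ points lies in $[0,d\log3]$, and the maximum over $V$ absorbs a fixed conjugation. Rotating $X^{\otimes d}$ by $\pi/4$ on each qubit gives $2^d$ Pauli strings of equal weight, and hence operator stabilizer entropy $d$.

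### C. Classical learnability in terms of DSE

The first theorem recovers Lemma 1 of Ref. [1], whose upper bound has $12$ in place of $2$ in the exponent. Formal statements and proofs are in SI B and SI C.

**Theorem 1 (Informal).** *A target in $\mathcal F_M$ can be learned to error $\epsilon$ from $\mathcal O(2^{2\nu M/\epsilon}d/\epsilon)$ examples. For $1\le M\le\min\{d,N/2\}$, the class contains a family of common mean square $\nu$ for which error $\epsilon\le\nu/4$ requires $\Omega(2^M/(m\nu))$ examples.*

The DSE-guided surrogate first draws $m_f$ modes from $\mathrm p$. Let $\Lambda_{\mathsf q}$ be the set of modes seen, and let $d_{\mathsf q}=|\Lambda_{\mathsf q}|$. The surrogate is
$$h_{\mathsf q}=\sum_{\boldsymbol\omega\in\Lambda_{\mathsf q}}\bar c_{\boldsymbol\omega}\Psi_{\boldsymbol\omega},\qquad \bar c_{\boldsymbol\omega}=\frac1n\sum_{i=1}^ny^{(i)}\Psi_{\boldsymbol\omega}(\boldsymbol x^{(i)}).\tag{2}$$
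This is the kernel predictor of Ref. [1], written in the orthonormal basis.

The access model is also that of Ref. [1]. The input state is $|0^N\rangle$, and a Pauli expansion $O=\sum_{l=1}^qa_lP_l$ is known. During training, the circuit and its inverse can be run with the tunable rotations under quantum control. The next theorem is Theorem 2 of Ref. [1], and is proved in SI D.

**Theorem 2 (Informal).** *For $f\in\mathcal F_M$, we have $\mathsf R(h_{\mathsf q})\le\epsilon$ with probability at least $1-\delta$, using $m_f=\widetilde{\mathcal O}(2^{2\nu M/\epsilon}\log(2/\delta))$ draws and $n=4d_{\mathsf q}/(\epsilon\delta)$ examples. The draws cost $\mathcal O((qN+G)m_f\|\boldsymbol a\|_1/\sqrt\nu)$ gates in expectation.*

### D. Separation between simulators and learners

The last theorem is Theorem 3 of Ref. [1]. SI E proves it for the same circuit family and the same range of parameters.

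**Theorem 3 (Informal).** *There are polynomial-size circuits with DSE $\mathcal O(\log N)$ that $h_{\mathsf q}$ learns in polynomial time to a fixed small error. If a randomized polynomial-time classical algorithm reaches that error from the circuit descriptions alone, then $\mathsf{BQP}\subseteq\mathsf{BPP}$.*

## III. Discussions

The proofs show where each assumption acts. The DSE enters both positive results only by forcing most of $\|f\|^2$ onto a few heavy modes. Coherent access serves only to locate those modes quickly. The lower bound counts independent signs against the information carried by a shot.

The hard family in Theorem 1 has $\nu\le4^{-\lfloor M\rfloor}$, and that of Ref. [1] has $\nu=4^{-\lfloor M\rfloor}$. Both lower bounds therefore concern constant *relative* error. The optimal dependence on $M$ at constant absolute error is not determined here.

---

## SI A: Preliminary

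### 1. Notation and standard tools

We write $\log$ for the base-two logarithm and $\ln$ for the natural one. Gate counts refer to arbitrary one- and two-qubit gates, as in the constructions of Ref. [1]. Work qubits that are returned to zero are not displayed.

For a single training example, orthonormality and $|y|\le1$ give
$$\mathbb E\big[y\Psi_{\boldsymbol\omega}(\boldsymbol x)\big]=c_{\boldsymbol\omega},\qquad \operatorname{Var}\big[y\Psi_{\boldsymbol\omega}(\boldsymbol x)\big]\le1.\tag{3}$$

**Amplitude amplification** [7, Theorem 3 and Eq. (8)]. *Let $\mathcal A$ be a unitary circuit, and let $\Pi$ project onto a set of computational basis states. Suppose $s=\|\Pi\mathcal A|0\rangle\|^2>0$. Without knowing $s$, one can sample the computational-basis measurement of $\Pi\mathcal A|0\rangle/\sqrt s$ exactly. This takes an expected $\mathcal O(1/\sqrt s)$ uses of $\mathcal A$, $\mathcal A^\dagger$, $I-2\Pi$ and $I-2|0\rangle\langle0|$.*

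### 2. Heavy modes

For $K\ge1$, call a mode *heavy* if $\mathrm p(\boldsymbol\omega)\ge1/K$, and *light* otherwise. There are at most $K$ heavy modes. Call $K$ *admissible* if
$$\sum_{\boldsymbol\omega\text{ light}}c_{\boldsymbol\omega}^2\le\epsilon/2.\tag{4}$$

**Lemma 1.** *If $f\in\mathcal F_M$, every $K\ge2^{2\nu M/\epsilon}$ is admissible.*

*Proof.* If $M=0$, then $\mathrm p$ is a point mass and the sum in (4) vanishes. Otherwise,
$$M\ge\sum_{\boldsymbol\omega\text{ light}}\mathrm p(\boldsymbol\omega)\log\frac1{\mathrm p(\boldsymbol\omega)}\ge\frac{\log K}{\nu}\sum_{\boldsymbol\omega\text{ light}}c_{\boldsymbol\omega}^2\ge\frac{2M}{\epsilon}\sum_{\boldsymbol\omega\text{ light}}c_{\boldsymbol\omega}^2 .\qquad\square$$

The learners below are given an admissible $K$. By Lemma 1, an upper bound on $\nu M$ suffices to choose one.

### 3. Literature review

**Fourier sampling.** Sampling a Walsh spectrum with two layers of Hadamard gates is due to Bernstein and Vazirani [8]. Bshouty and Jackson [9] applied it to learning. For expectation values of tunable circuits, Barthe et al. [10] encode Fourier coefficients by running $U^\dagger OU$ with frequency counters and postselecting. Ref. [1] uses a three-point grid. We retain their postselection, together with the standard treatment of $O$ as a linear combination of unitaries [11].

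Replacing a continuous angle by four discrete values is familiar in the study of variational circuits, usually with multiples of $\pi/2$ [12]. Our observation is that shifting these values by $\pi/4$ turns the modes into parities.

**Sample complexity.** Lemma 1 appears in Ref. [1] and is a standard fact about Fourier entropy (see Ref. [13]). SI B combines coefficient thresholding [14, 15] with the median trick [16]. Lu et al. [17] also estimate orthonormal coefficients by a robust mean, for a different class of circuits with a few repeated parameters.

The hard functions of SI C are those of Ref. [1], up to scaling. We analyse them by the Donsker–Varadhan change of measure, in the manner of Ref. [18]. General risk bounds that avoid packings are developed in Ref. [19].

**The surrogate and the separation.** The error analysis in SI D.2 follows Refs. [1, 3]. The circuit family in SI E comes from Ref. [1]. The idea of hiding a $\mathsf{BQP}$ computation in the coefficients of an easily fitted function goes back to Refs. [4, 5].

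## SI B: Upper bound on sample complexity—Proof of Theorem 1, first part

**Theorem (Formal statement of the upper bound).** *Let $K$ be admissible and let $\epsilon,\delta\in(0,1)$. For every $m\ge1$, a classical learner given*
$$n=\mathcal O\big(K(d+\log(1/\delta))/\epsilon\big)$$
*examples outputs, with probability at least $1-\delta$, a hypothesis $h$ with $\mathsf R(h)\le\epsilon$ and at most $18K\nu/\epsilon$ modes.*

*In particular, for $f\in\mathcal F_M$ one may take $K=2^{2\nu M/\epsilon}$. If $M\ge1$ and $\epsilon\le\nu/4$, then $h$ has at most $2^{4\nu M/\epsilon}$ modes.*

*Proof.* Put $\theta=\sqrt{\epsilon/(18K)}$. Take $r$ batches of $\lceil4/\theta^2\rceil$ examples, where $r$ is the least odd integer above $8\ln(3^d/\delta)$. Let $\tilde c_{\boldsymbol\omega}$ be the median of the $r$ batch averages of $y\Psi_{\boldsymbol\omega}(\boldsymbol x)$.

By (3) and Chebyshev's inequality, a batch average misses $c_{\boldsymbol\omega}$ by more than $\theta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}\le\delta3^{-d}$. Hence, with probability at least $1-\delta$, all $3^d$ estimates are accurate to within $\theta$.

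Output
$$h=\sum_{|\tilde c_{\boldsymbol\omega}|>2\theta}\tilde c_{\boldsymbol\omega}\Psi_{\boldsymbol\omega}.$$
A retained coefficient has error at most $\theta<|c_{\boldsymbol\omega}|$. A discarded coefficient has error $|c_{\boldsymbol\omega}|\le3\theta$. Therefore
$$\mathsf R(h)\le\sum_{\boldsymbol\omega}\min\{c_{\boldsymbol\omega}^2,9\theta^2\}\le9K\theta^2+\sum_{\boldsymbol\omega\text{ light}}c_{\boldsymbol\omega}^2\le\epsilon .$$
Retained modes satisfy $c_{\boldsymbol\omega}^2>\theta^2$, so there are at most $\nu/\theta^2=18K\nu/\epsilon$ of them. For the last assertion, $\nu/\epsilon\ge4$ and $M\ge1$ give $18\nu/\epsilon\le4^{\nu/\epsilon}\le K$. $\square$

## SI C: Lower bound on sample complexity—Proof of Theorem 1, second part

**Theorem (Formal statement of the lower bound).** *Let $1\le M\le\min\{d,N/2\}$, $k=\lfloor M\rfloor$, $0<\nu\le4^{-k}$ and $\epsilon\le\nu/4$. Take $\rho_0=|0^N\rangle\langle0^N|$ and $O=X_1$. Suppose a learner achieves $\mathsf R(h)\le\epsilon$ with probability at least $2/3$ for every $f\in\mathcal F_M$ with $\|f\|^2=\nu$. Then*
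$$n\ge\frac{2^k}{34\,m\nu}\ge\frac{2^M}{68\,m\nu}.$$
*This holds even if the learner sees every individual shot and may sample freely from $\mathrm p$.*

**Remark.** Ref. [1] treats $\nu=4^{-k}$, the mean square of its hard family. Some restriction on $\nu$ is necessary, because $\nu=1$ forces $f\equiv\pm1$.

*Proof.* **The circuits.** Let $\Omega=\{\pm1\}^k\times\{0\}^{d-k}$ and $J=|\Omega|=2^k$. Fix signs $\boldsymbol b\in\{\pm1\}^\Omega$. Use qubits $1,\dots,k$ as probes and $k$ further qubits as an address.

1. Prepare the address in the uniform superposition of all $\boldsymbol\omega\in\Omega$. Prepare probe 1 in a state with $\langle X\rangle=2^k\sqrt\nu\le1$ and $\langle Y\rangle=0$. Prepare the other probes in $|+\rangle$.
2. Controlled on the address, apply $S^\dagger=\operatorname{diag}(1,-i)$ to each probe $j$ with $\omega_j=-1$. Apply $Z$ to probe 1 if $b_{\boldsymbol\omega}=-1$.
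3. Apply $\mathrm{RZ}(x_j)$ to probe $j$, for $j\le k$. Then apply a CNOT from probe 1 to each other probe, so that $X_1$ measures $X_1\cdots X_k$.
4. Apply the remaining $d-k$ rotations to an address qubit, where they commute with the observable.

The expectation of $X$ is $\cos x$ in the state $\mathrm{RZ}(x)|+\rangle$, and $\sin x$ in the state $\mathrm{RZ}(x)S^\dagger|+\rangle$. Averaging over the address gives
$$f_{\boldsymbol b}=\sqrt{\nu/J}\,\sum_{\boldsymbol\omega\in\Omega}b_{\boldsymbol\omega}\Psi_{\boldsymbol\omega},\qquad\|f_{\boldsymbol b}\|^2=\nu .$$
The evolved observable is a fixed conjugate of $\prod_{j\le k}(\cos x_j\,X_j-\sin x_j\,Y_j)$. It involves only the modes in $\Omega$, so its DSE is at most $k$. The mode distribution is uniform on $\Omega$ for every $\boldsymbol b$. Draws from it can therefore be counted among the learner's private coins.

**Learning produces correlation.** Choose $\boldsymbol b$ uniformly and run the learner. Put $e_{\boldsymbol\omega}=\langle h,\Psi_{\boldsymbol\omega}\rangle/\|h\|$, or $e_{\boldsymbol\omega}=0$ if $\|h\|$ is zero or infinite. Then $\sum_{\boldsymbol\omega}e_{\boldsymbol\omega}^2\le1$, so
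$$\xi:=\sum_{\boldsymbol\omega\in\Omega}b_{\boldsymbol\omega}e_{\boldsymbol\omega}\ge-\sqrt J .$$
When the learner succeeds, expanding $\|h-f_{\boldsymbol b}\|^2\le\nu/4$ gives
$$2\langle h,f_{\boldsymbol b}\rangle\ge\|h\|^2+\tfrac34\nu\ge\sqrt{3\nu}\,\|h\| .$$
Since $\langle h,f_{\boldsymbol b}\rangle=\sqrt{\nu/J}\,\|h\|\,\xi$, success implies $\xi\ge\sqrt{3J}/2$. Consequently,
$$\mathbb E\,\xi\ge\tfrac23\cdot\tfrac{\sqrt{3J}}2-\tfrac13\sqrt J=\tfrac{\sqrt3-1}{3}\sqrt J=:\lambda .\tag{5}$$

**Correlation requires shots.** A shot at input $\boldsymbol x$ returns $o\in\{\pm1\}$ with probability $(1+of_{\boldsymbol b}(\boldsymbol x))/2$. Let $\mathbb E_0$ refer to the same experiment with every shot replaced by a fair coin. The likelihood ratio of the true experiment to this one is
$$\Gamma=\prod_{i=1}^n\prod_{t=1}^m\big(1+o_{it}f_{\boldsymbol b}(\boldsymbol x^{(i)})\big).$$
Since $\ln(1+z)\le z$ and $\mathbb E[o_{it}f_{\boldsymbol b}(\boldsymbol x^{(i)})]=\nu$, we have $\mathbb E\ln\Gamma\le nm\nu$.

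With fair coins, $\boldsymbol b$ is independent of $h$. Hence
$$\mathbb E_0\,e^{\lambda\xi}=\mathbb E_0\prod_{\boldsymbol\omega\in\Omega}\cosh(\lambda e_{\boldsymbol\omega})\le e^{\lambda^2/2}.$$
Now (5) and Jensen's inequality give
$$\lambda^2-nm\nu\le\mathbb E\ln\frac{e^{\lambda\xi}}{\Gamma}\le\ln\mathbb E\,\frac{e^{\lambda\xi}}{\Gamma}\le\ln\mathbb E_0\,e^{\lambda\xi}\le\frac{\lambda^2}2 .$$
Thus $nm\nu\ge\lambda^2/2=(\sqrt3-1)^2J/18>J/34$. $\square$

## SI D: The DSE-guided surrogate—Proof of Theorem 2

**Theorem (Formal statement of Theorem 2).** *Assume the access model of Sec. II C. Let $K$ be admissible, let $\epsilon,\delta\in(0,1)$, and put*
$$m_f=\big\lceil K\log(2K/\delta)\big\rceil .$$
*One can make $m_f$ independent draws from $\mathrm p$ with an expected $\mathcal O((qN+G)m_f\|\boldsymbol a\|_1/\sqrt\nu)$ gates. With $n=\lceil4d_{\mathsf q}/(\epsilon\delta)\rceil$ examples, where $d_{\mathsf q}\le m_f$, the surrogate (2) satisfies $\mathsf R(h_{\mathsf q})\le\epsilon$ with probability at least $1-\delta$.*

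For $f\in\mathcal F_M$, the choice $K=2^{2\nu M/\epsilon}$ gives exactly the budget of Ref. [1].

### 1. Sampling modes with Hadamard gates

**Lemma 2.** *One exact draw from $\mathrm p$ costs an expected $\mathcal O((qN+G)\|\boldsymbol a\|_1/\sqrt\nu)$ gates.*

*Proof.* **Modes are parities.** To $\boldsymbol z=(u_1,v_1,\dots,u_d,v_d)\in\{0,1\}^{2d}$ assign the angles $\boldsymbol x(\boldsymbol z)\in\{\pm\pi/4,\pm3\pi/4\}^d$ determined by
$$\sqrt2\sin x_j=(-1)^{u_j},\qquad\sqrt2\cos x_j=(-1)^{v_j}.$$
Write a mode as a $2d$-bit string by $0\mapsto00$, $1\mapsto01$ and $-1\mapsto10$. Set $c_{\boldsymbol w}=0$ for strings $\boldsymbol w$ that encode no mode. Then $\Psi_{\boldsymbol\omega}(\boldsymbol x(\boldsymbol z))=(-1)^{\boldsymbol\omega\cdot\boldsymbol z}$, and (1) becomes
$$f(\boldsymbol x(\boldsymbol z))=\sum_{\boldsymbol w\in\{0,1\}^{2d}}c_{\boldsymbol w}(-1)^{\boldsymbol w\cdot\boldsymbol z}.\tag{6}$$
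So the $c_{\boldsymbol w}$ are the Walsh coefficients of a function on the Boolean cube.

**The circuit.** Add a register for the index $l$, and define unitaries $D$ and $B$ by
$$D|0\rangle=|0^N\rangle\sum_l\sqrt{|a_l|/\|\boldsymbol a\|_1}\,|l\rangle,\qquad B=\sum_l\operatorname{sgn}(a_l)P_l\otimes|l\rangle\langle l| .$$
Here the $a_l$ are nonzero, and $B$ acts as the identity on unused indices. The unitary $F(\boldsymbol x)=D^\dagger U(\boldsymbol x)^\dagger B\,U(\boldsymbol x)D$ satisfies $\langle0|F(\boldsymbol x)|0\rangle=f(\boldsymbol x)/\|\boldsymbol a\|_1$. Let
$$\mathcal A=H^{\otimes2d}\Big(\sum_{\boldsymbol z}|\boldsymbol z\rangle\langle\boldsymbol z|\otimes F(\boldsymbol x(\boldsymbol z))\Big)H^{\otimes2d},$$
where the Hadamard gates act on the $\boldsymbol z$ register. By (6),
$$\langle\boldsymbol w,0|\mathcal A|0,0\rangle=\frac1{4^d}\sum_{\boldsymbol z}(-1)^{\boldsymbol w\cdot\boldsymbol z}\,\frac{f(\boldsymbol x(\boldsymbol z))}{\|\boldsymbol a\|_1}=\frac{c_{\boldsymbol w}}{\|\boldsymbol a\|_1}.$$
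The system and index registers therefore read zero with probability $\nu/\|\boldsymbol a\|_1^2$. Conditioned on this event, the first register has distribution $\mathrm p$. Amplitude amplification gives a draw after an expected $\mathcal O(\|\boldsymbol a\|_1/\sqrt\nu)$ rounds.

**The cost of a round.** Only the tunable rotations depend on $\boldsymbol z$, and each depends on two bits. So $U$ and $U^\dagger$ cost $\mathcal O(G)$ gates.

We may take the $P_l$ distinct, so the index has $\lceil\log q\rceil\le2N$ qubits. Computing a control condition on them costs $\mathcal O(N)$ gates. Preparing the index one qubit at a time takes fewer than $2q$ controlled rotations, and $B$ consists of $q$ controlled signed Pauli strings. Thus $D$ and $B$ cost $\mathcal O(qN)$ gates. The Hadamard gates and the two reflections cost $\mathcal O(N+d)$, and $d\le G$. $\square$

### 2. Prediction error

*Proof of Theorem 2.* Lemma 2 gives the gate count. By orthonormality,
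$$\mathsf R(h_{\mathsf q})=\sum_{\boldsymbol\omega\notin\Lambda_{\mathsf q}}c_{\boldsymbol\omega}^2+\sum_{\boldsymbol\omega\in\Lambda_{\mathsf q}}(\bar c_{\boldsymbol\omega}-c_{\boldsymbol\omega})^2 .$$
The draws miss some heavy mode with probability at most $Ke^{-m_f/K}\le\delta/2$. If they miss none, the first sum is at most $\epsilon/2$ by (4).

The examples are independent of the draws. Given $\Lambda_{\mathsf q}$, the second sum has mean at most $d_{\mathsf q}/n\le\epsilon\delta/4$ by (3). By Markov's inequality, it exceeds $\epsilon/2$ with probability at most $\delta/2$. $\square$

## SI E: Hardness for purely classical algorithms—Proof of Theorem 3

### 1. The circuit family

Let $L\in\mathsf{BQP}$. From an input $\ell$, one can compute in polynomial time a circuit $W_\ell$ on $r=\operatorname{poly}(|\ell|)$ qubits such that
$$\mu_\ell=\langle0^r|W_\ell^\dagger Z_1W_\ell|0^r\rangle$$
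is at most $-1/3$ if $\ell\in L$, and at least $1/3$ otherwise. On $N=r+d$ qubits initialized to zero, take
$$U_\ell(\boldsymbol x)=W_\ell\otimes\bigotimes_{j=1}^d\mathrm{RZ}(x_j)H,\qquad O=\frac1d\sum_{j=1}^dZ_1X_{r+j}.$$
Then
$$f_\ell=\mu_\ell\,g,\qquad g(\boldsymbol x)=\frac1d\sum_{j=1}^d\cos x_j,\qquad\nu=\frac{\mu_\ell^2}{2d}\ge\frac1{18d}.$$
The evolved observable involves only the $2d$ functions $\cos x_j$ and $\sin x_j$. Its DSE is therefore at most $\log(2d)=\mathcal O(\log N)$.

### 2. The separation

**Theorem (Formal statement of Theorem 3).** *Fix $\epsilon>0$ and $d\ge1$ with $d\epsilon\le1/288$.*

*(i) For every $\ell$, the surrogate $h_{\mathsf q}$ achieves $\mathsf R(h_{\mathsf q})\le\epsilon$ with probability at least $1-\delta$. It uses $\lceil d\log(2d/\delta)\rceil$ draws, at most $\lceil4d/(\epsilon\delta)\rceil$ examples, and expected time polynomial in $|\ell|$ and $1/\delta$.*

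*(ii) Suppose a randomized polynomial-time classical algorithm has no quantum data and outputs, for every $\ell$, an efficiently evaluable $\hat f$. If $\|\hat f-f_\ell\|^2\le\epsilon$ with probability at least $2/3$, then $L\in\mathsf{BPP}$. In particular, such an algorithm for all polynomial-size circuits with DSE $\mathcal O(\log N)$ implies $\mathsf{BQP}\subseteq\mathsf{BPP}$.*

*Proof.* (i) The distribution $\mathrm p$ is uniform on $d$ modes, so $K=d$ is admissible and $d_{\mathsf q}\le d$. Apply Theorem 2 with $q=d$ and $\|\boldsymbol a\|_1/\sqrt\nu\le\sqrt{18d}$.

(ii) Draw one point $\boldsymbol x$ whose density, relative to the uniform distribution, is $g^2/\|g\|^2=f_\ell^2/\nu$. To do so, accept a uniform point with probability $g(\boldsymbol x)^2$. This takes $2d$ trials on average and does not involve $\mu_\ell$. Guess that $\mu_\ell$ has the sign of $\hat f(\boldsymbol x)g(\boldsymbol x)$.

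The guess can be wrong only where $\hat ff_\ell\le0$, and there $|f_\ell|\le|\hat f-f_\ell|$. For an accurate $\hat f$, the error probability is therefore at most
$$\frac1\nu\,\big\|f_\ell\,\mathbf 1\{\hat ff_\ell\le0\}\big\|^2\le\frac{\|\hat f-f_\ell\|^2}{\nu}\le18d\epsilon\le\frac1{16}.$$
So the guess is correct with probability at least $\frac23\cdot\frac{15}{16}=\frac58$.

To run this in strict polynomial time, generate the binary digits of each $(x_j+\pi)/2\pi$ by coin tosses as they are read. Stop after $\mathcal O(d)$ trials, and compute the acceptance probabilities to $\mathcal O(\log(2d))$ bits. With suitable constants, this lowers the success probability by less than $1/16$. A majority vote over a constant number of independent runs of the whole procedure then places $L$ in $\mathsf{BPP}$. The last assertion follows because $L\in\mathsf{BQP}$ was arbitrary. $\square$
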